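# The Bias–Error Trade-off in Differentially Private Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Differentially private gradient tracking converges to a random point whose mean is in general not the minimizer. This paper determines how far any algorithm can reduce that bias. In our setting, $n\ge2$ agents hold $\mu$-strongly convex, $L$-smooth costs on $\mathbb R^d$, with $\mu<L$, and agree on a common output. The record of all messages must be $\epsilon$-differentially private, $\epsilon\le1$, against a linear change of size $\delta$ in one cost. Let $r=d\delta/(\mu\epsilon\sqrt n)$. For $3\le K\le e^{cn}$, the least worst-case bias compatible with root-mean-square error $Kr$ is $\Theta(r/m)$, where $m^{d/2}e^{m^2}=K$. All constants depend only on $L/\mu$. For $d\ge3$, we also determine the logarithm of the least error, up to a constant factor, for every bias below $cr$. For $d=1$, we find the exact leading constant as $n\to\infty$ and then $K\to\infty$. The lower bounds hold for every graph, compressor, noise law and number of iterations. The matching algorithms use messages of unrestricted size.

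## 1. Introduction

Networked estimation and learning often require agents to minimize a sum of local costs over links that an adversary can observe. Huang et al. (2015) protected the costs by adding Laplace noise to distributed gradient descent. Ding et al. (2022) obtained linear convergence by perturbing gradient tracking. Xie et al. (2023) proposed the compressed algorithm CPGT and showed that it reaches the same random limit under contractive compression. The last two works protect linear changes of a cost, as does the recent method of Maithripala et al. (2026).

Privacy rules out exact convergence (Ding et al., 2022), so the natural next goal is a limit with the correct mean. For average consensus, Nozari et al. (2017) achieved this. For optimization, the limit of CPGT is a nonlinear function of the noise, and it is biased. This part of the error survives when many outputs are averaged.

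Bias has been studied elsewhere in differential privacy. Kamath et al. (2023) proved a bias–accuracy trade-off for estimating a population mean with a trusted curator. That obstruction is absent here, since a curator could add centered noise to the minimizer. Calmon et al. (2025) and Dufraiche et al. (2026) removed the bias of specific mechanisms by deconvolution. To our knowledge, no earlier work quantifies the bias of distributed optimization when the mechanism itself can be chosen freely.

In this paper, we ask how far the accuracy of CPGT can be improved in this respect. Under the assumptions of Section 2, the contributions are as follows.

1. We prove a lower bound for all algorithms (Theorem 2) and give a matching algorithm with unrestricted messages (Theorem 1). They determine the least bias up to a constant factor, uniformly in $n$, $d$ and $\epsilon$, for error budgets between $3r$ and $e^{cn}r$ (Theorem 3). In this range, a $K$-fold larger error reduces the bias by at most $O(\sqrt{\log K})$. It gives only a constant factor if $K=e^{O(d)}$.
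2. For scalar problems, we find the exact constant in the limit of large networks and then large error budgets (Theorem 4).

Section 2 formulates the problem, and Section 3 presents the results. Section 4 gives an example, and Section 5 concludes. The longer proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean norm, $[y]_1$ is the first coordinate of $y$, and $\jmath=\sqrt{-1}$. A bar denotes the average over agents. The unit ball has volume $V_d\le(2\pi e/d)^{d/2}$. We write $\hat h(\xi)=\int h(y)e^{-\jmath\xi^Ty}dy$. The positive constants $c,C$ depend only on $L/\mu$ and may change from line to line.

The radial Laplace law $\mathrm{RL}_d(\sigma)$ has density proportional to $e^{-\|z\|/\sigma}$ on $\mathbb R^d$. Its second moment is $d(d+1)\sigma^2$, and its characteristic function is $(1+\sigma^2\|\xi\|^2)^{-(d+1)/2}$. Adding it to a vector of Euclidean sensitivity $\Delta$ gives $(\Delta/\sigma)$-differential privacy.

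## 2. Preliminaries and Problem Formulation

### 2.1 Distributed Optimization

Agents $1,\dots,n$, with $n\ge2$, communicate over a connected undirected graph and seek
$$x^*=\arg\min_{x\in\mathbb R^d}\sum_{i=1}^nf_i(x).$$
Costs that differ by a constant are identified.

**Assumption 1.** Every $f_i$ is $\mu$-strongly convex and $L$-smooth, where $0<\mu<L$.

### 2.2 Admissible Algorithms

Agent $i$ has a random seed $\omega_i$, and the seeds are independent. Each message of agent $i$ is a measurable function of $f_i$, $\omega_i$ and the messages it has seen. Messages take values in arbitrary standard Borel spaces, and communication may continue forever. The adversary observes the sequence $\mathcal H$ of all messages. The output of agent $i$, for instance the limit of its iterates, is a measurable function of $(f_i,\omega_i,\mathcal H)$.

**Assumption 2.** For every choice of costs, the outputs of all agents are almost surely equal.

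We denote the common output by $x^\infty$. CPGT satisfies Assumption 2 under the conditions of its convergence theorem.

### 2.3 Differential Privacy

**Definition 1.** Two cost sets are *adjacent* if they differ only in one cost, by a linear function $h^Tx$ with $\|h\|\le\delta$. An algorithm is *$\epsilon$-differentially private* if passing to an adjacent set multiplies the probability of any event about $\mathcal H$ by at most $e^\epsilon$.

This is the privacy notion of Xie et al. (2023) under their Assumption 4. Our lower bounds remain valid for any wider adjacency relation. Throughout, Assumptions 1–2 hold and $0<\epsilon\le1$.

### 2.4 Bias and Error

Taking suprema over all costs, define
$$\mathrm{Bias}=\sup\|\mathbb Ex^\infty-x^*\|,\qquad \mathrm{Err}=\sup\big(\mathbb E\|x^\infty-x^*\|^2\big)^{1/2},$$
and put
$$r=\frac{d\delta}{\mu\epsilon\sqrt n},\qquad \Gamma(m)=1+\min\Big\{\frac{m^2}{n},\frac1{\epsilon^2}\Big\}.$$
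With infima over all $\epsilon$-differentially private algorithms, the trade-off is described by
$$B(K)=\inf\{\mathrm{Bias}:\mathrm{Err}\le Kr\},\qquad E(b)=\inf\{\mathrm{Err}:\mathrm{Bias}\le b\}.$$

Replacing $f_i(x)$ by $f_i(tx)/(\mu t^2)$, with $t=\delta/(\mu\epsilon)$, divides Bias, Err and $r$ by $t$. In the algorithm, lemmas and proofs, we therefore take
$$\mu=1,\qquad\delta=\epsilon,\qquad r=d/\sqrt n.\tag{1}$$

## 3. Main Results

### 3.1 Algorithm Description

Write $f_i(x)=f_i^0(x)-\theta_i^Tx$, with $\theta_i=-\nabla f_i(0)$. Adjacent sets have the same $f_i^0$, so Definition 1 allows these functions to be published. The map $g=(\frac1n\sum_i\nabla f_i^0)^{-1}$ is $1$-Lipschitz, and $x^*=g(\bar\theta)$.

The algorithm evaluates $g$ at a noisy average and then estimates the resulting bias. It uses the fact that one Fourier mode of $\bar\theta$ is a product of local factors. Sampling a single mode is the random-feature idea (Rahimi and Recht, 2007).

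Fix $m\ge2$ and $N=20m\sqrt n$. For independent $Z_i\sim\mathrm{RL}_d(2)$, define
$$D(\theta)=g(\theta)-\mathbb Eg(\theta+\bar Z),\qquad w(z)=\frac{(1-\|z\|/(6r))_+}{\mathbb E(1-\|\bar Z\|/(6r))_+}.$$
Let $k(z)$ be the probability density proportional to $\big|\int(1-4\|\xi\|^2/N^2)_+e^{\jmath\xi^Tz}d\xi\big|^2$. This is the mollifier of Diakonikolas et al. (2010).

**Algorithm 1.** All announcements are relayed through the graph.

1. Agent $i$ announces $f_i^0$ and $\theta_i+Z_i$. Let $y=\bar\theta+\bar Z$.
2. All agents form $H(z)=w(z)D(y+z)$, $A=(2\pi)^{-d}\hat H\hat k$ and $W=\int\|A(\xi)\|d\xi$. If $W=0$, they output $g(y)$.
3. Agent 1 draws $\xi$ from the density $\|A\|/W$ and announces it.
4. Agent $i$ announces $R_i=e^{\jmath\xi^T\theta_i/n}+\zeta_i$. Here $\zeta_i\sim\mathrm{RL}_2(\sigma)$ is read as a complex number, and $\sigma=\min\{4/\epsilon,2N/n\}$.
5. All agents output
$$x^\infty=g(y)+W\operatorname{Re}\Big[\frac{A(\xi)}{\|A(\xi)\|}e^{-\jmath\xi^Ty}\prod_{i=1}^nR_i\Big].$$

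**Theorem 1.** For every $m\ge2$, Algorithm 1 is $\epsilon$-differentially private and satisfies
$$\mathrm{Bias}\le r/m,\qquad \mathrm{Err}\le C^d\,\Phi_d(m)\,\Gamma(m)^{Cn}\,r,$$
where $\Phi_1(m)=1$, $\Phi_2(m)=\sqrt{\log m}$, and $\Phi_d(m)=m^{d/2-1}$ for $d\ge3$.

*Proof.* See Appendix A. ∎

Using only Step 1, with $Z_i\sim\mathrm{RL}_d(1)$ and output $g(y)$, gives a private algorithm with $\mathrm{Bias}\le\mathrm{Err}\le\sqrt2\,r$. We call it the *plug-in algorithm*.

### 3.2 A Lower Bound for All Algorithms

Fix one cost $f$ satisfying Assumption 1, and consider the random instance
$$f_i(x)=f(x)-\theta_i^Tx,\qquad \theta_1,\dots,\theta_n\ \text{independent with law }\mathrm{RL}_d(1).\tag{2}$$
Its minimizer is $g(\bar\theta)$, where $g=(\nabla f)^{-1}$. Put $s=\sqrt{n/d}$.

The first lemma shows that the messages leave $\bar\theta$ with a conditional law that has little high-frequency content.

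**Lemma 1.** Run any $\epsilon$-differentially private algorithm on (2). Then $x^\infty$ is almost surely a function of $\mathcal H$. Almost surely, the conditional density $\rho$ of $\bar\theta$ given $\mathcal H$ satisfies, for all $N>0$,
$$\int_{\|\xi\|\ge N}|\hat\rho(\xi)|\,d\xi\le(Cs)^d\,\Gamma(N/\sqrt n)^{-c(n-2)}.\tag{3}$$

*Proof.* See Appendix B. ∎

The second lemma builds a cost whose minimizer correlates with a high-frequency function, and still does so after any perturbation of size $b$.

**Lemma 2.** There is $c_1\in(0,1]$, depending only on $L$, with the following property. Let $m\ge C$, $b=r/m$ and $N=c_1m\sqrt n$. There exist a cost $f$ satisfying Assumption 1 and a real function
$$\Psi(y)=\int_{\|\xi\|\ge N}U(\xi)e^{\jmath\xi^Ty}d\xi,\qquad U\in L^1,\quad|U|\le2,$$
such that $|[g(y)]_1|\le|[y]_1|+2b$ for all $y$ and, under (2),
$$\mathbb E\big[[g(\bar\theta)]_1\Psi(\bar\theta)\big]-b\,\mathbb E|\Psi(\bar\theta)|\ge b\,(cs)^dm^{d/2}.\tag{4}$$

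*Proof.* See Appendix C. ∎

**Theorem 2.** Let $m\ge C$. Every $\epsilon$-differentially private algorithm with $\mathrm{Bias}\le r/m$ satisfies
$$\mathrm{Err}+r\ge c^d\,m^{d/2-1}\,\Gamma(m)^{c(n-2)}\,r.$$

*Proof.* Assume $\mathrm{Err}<\infty$ and $m\ge4$. Take $f,\Psi$ from Lemma 2, and let $X=[x^\infty]_1$. Given the costs, the mean of $X$ is within $b$ of $[g(\bar\theta)]_1$. By (4),
$$\mathbb E[X\Psi(\bar\theta)]\ge b\,(cs)^dm^{d/2}.$$
Since $X$ is a function of $\mathcal H$, inequality (3) gives
$$\mathbb E[X\Psi(\bar\theta)]=\mathbb E\Big[X\int_{\|\xi\|\ge N}U(\xi)\hat\rho(-\xi)d\xi\Big]\le2\,\mathbb E|X|\,(Cs)^d\,\Gamma(c_1m)^{-c(n-2)}.$$
Moreover,
$$\mathbb E|X|\le\mathrm{Err}+\sqrt{(d+1)/n}+2b\le\mathrm{Err}+2r.$$
Bernoulli's inequality gives $\Gamma(c_1m)\ge\Gamma(m)^{c_1^2}$. Combining these bounds proves the theorem. ∎

**Remark 1.** Conditioning on the messages and applying Fourier analysis to the still independent inputs follows McGregor et al. (2010). The link between product representations of a function of a sum and absolutely convergent Fourier transforms is due to Varopoulos (1967). The exponent $d/2$ is the one in Bernstein's absolute convergence theorem. Lemmas 1 and 2 supply the joint dependence on $n$, $d$ and $\epsilon$.

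### 3.3 The Optimal Trade-off

For $K\ge3$, let $m_K>1$ be the solution of
$$m^{d/2}e^{m^2}=K.$$

**Theorem 3.**

(i) For all $d\ge1$ and $3\le K\le e^{cn}$,
$$c\,r/m_K\le B(K)\le C\,r/m_K.$$

(ii) For all $d\ge3$, $n\ge2$ and $m\ge C$,
$$c\le\frac{\log\big(E(r/m)/r\big)}{d\log m+n\log\Gamma(m)}\le C.$$
For $d\ge3$ with all other parameters fixed, $E(b)=\Theta(b^{1-d/2})$ as $b\to0$.

*Proof.* (i) Let $T$ be a large constant.

For the upper bound, put $m=m_K/T$. If $m<2$, the plug-in algorithm suffices. Otherwise, use $\Phi_d(m)\le m^{d/2}$ and $\Gamma(m)^n\le e^{m^2}$ in Theorem 1. This gives bias at most $Tr/m_K$ and
$$\mathrm{Err}/r\le(C^2/T)^{d/2}m_K^{d/2}e^{Cm_K^2/T^2}\le K.$$

For the lower bound, put $m=Tm_K$ and suppose $K\le e^{n/T^2}$. Then $4\le m^2\le T^2\log K\le n$. Hence $\Gamma(m)\ge e^{m^2/(2n)}$ and $n-2\ge n/2$. If an algorithm had $\mathrm{Err}\le Kr$ and $\mathrm{Bias}\le r/m$, Theorem 2 would give
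$$K+1\ge(c^2T)^{d/2}m_K^{d/2}\,\frac{e^{cm^2/4}}{m}\ge2m_K^{d/2}e^{m_K^2}=2K,$$
which is false.

(ii) The upper bound follows from Theorem 1. For $d\ge3$ and $m\ge C$, we have $c^dm^{d/2-1}\ge2m^{d/12}$. Theorem 2 therefore yields
$$E(r/m)/r\ge m^{d/12}\,\Gamma(m)^{c(n-2)}.$$
Since $2\log\Gamma(m)\le2d\log m$, the lower bound follows. The last assertion follows from Theorems 1–2, because $\Gamma$ is bounded for fixed $\epsilon$. ∎

For scalar problems, the constant can be identified. Geng and Viswanath (2016) minimized the second moment over all laws $\rho$ on $\mathbb R$ that satisfy
$$\rho(S+h)\le e^\epsilon\rho(S)\quad\text{for all Borel }S\text{ and }|h|\le\delta.\tag{5}$$
The minimum is attained by a symmetric *staircase* density. With $q=e^{-\epsilon}$, it equals
$$v(\epsilon)=\delta^2\,\frac{(q(1+q)/2)^{2/3}+q}{(1-q)^2}.$$

**Theorem 4.** Let $d=1$, and fix $\mu,L,\epsilon,\delta$. As $n\to\infty$ and then $K\to\infty$,
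$$B(K)=(1+o(1))\,\frac\pi4\Big(\frac1\mu-\frac1L\Big)\sqrt{\frac{v(\epsilon)}{2n\log K}},$$
in the sense that $\lim_{K\to\infty}\limsup_{n\to\infty}|o(1)|=0$.

*Proof.* See Appendix D. ∎

**Remark 2.** The coordinatewise Laplace noise of CPGT must be calibrated to the $\ell_1$ size of a perturbation. We therefore read $\delta$ as $\sqrt d\,\delta$ in Theorem 2 of Xie et al. (2023). A fixed decay rate, a small stepsize and noise scales of order $\sqrt d\,\delta/\epsilon$ then give $\mathrm{Err}=O(r)$. If $d\ge3$ or $n\ge C$, Theorem 3 shows that every private algorithm with this error has bias $\Omega(r)$. In these cases, no other compressor, noise or update rule improves the bias of CPGT by more than a constant factor at comparable error.

**Remark 3.** The average of $J$ independent outputs has worst-case root-mean-square error at least $\max\{\mathrm{Bias},\mathrm{Err}/\sqrt J\}$. Taking $K=\sqrt J$ in Theorem 3(i) shows that this is at least $cr/\sqrt{\log J}$ for $9\le J\le e^{cn}$. For unbiased average consensus, the error decays as $1/\sqrt J$. Logarithmic rates are familiar from Gaussian deconvolution (Carroll and Hall, 1988). Here they persist although the agents can choose their mechanisms freely and interactively.

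## 4. An Example

Let $d=1$, and give every agent the cost $\mu x^2/2$ for $x\ge0$ and $Lx^2/2$ for $x<0$. Then $x^*=0$. Run CPGT with equal noise parameters, and let $\zeta$ be minus the network average of the accumulated tracking noise. The limit is $\zeta/\mu$ if $\zeta\ge0$ and $\zeta/L$ otherwise. By symmetry,
$$\mathbb Ex^\infty=\tfrac12(\mu^{-1}-L^{-1})\,\mathbb E|\zeta|,\qquad \mathbb E(x^\infty)^2=\tfrac12(\mu^{-2}+L^{-2})\,\mathbb E\zeta^2.$$
As $n\to\infty$, the central limit theorem shows that the ratio of bias to error tends to $(L-\mu)/\sqrt{\pi(L^2+\mu^2)}$. This is about one half when $L=10\mu$.

The table lists $m_K$. In large networks, this is the best worst-case bias reduction, up to the constants of Theorem 3(i).

| Error budget | $d=1$ | $d=10$ | $d=100$ |
|---|---|---|---|
| $K=10^3$ | 2.5 | 1.9 | 1.1 |
| $K=10^6$ | 3.6 | 2.9 | 1.3 |

## 5. Conclusion

In the privacy model of CPGT, we determined the least bias up to constants for error budgets between $3r$ and $e^{cn}r$. We also found the exact asymptotic constant for $d=1$. Beyond this range, our bounds match on the logarithmic scale when $d\ge3$, while a gap remains for $d\le2$. Open problems include attaining the trade-off with short messages and finding the exact constant for $d>1$.

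## Appendix A. The Proof of Theorem 1

*(a) Privacy.* In Step 1, $f_i^0$ is the same for adjacent sets and $\theta_i$ has sensitivity $\epsilon$. This step costs $\epsilon/2$. Steps 2, 3 and 5 use only announced data. The support of $\hat k$ lies in $\{\|\xi\|\le N\}$, so the exponential in Step 4 has sensitivity at most $\min\{2,N\epsilon/n\}=\sigma\epsilon/2$. This step also costs $\epsilon/2$, and composition proves privacy.

*(b) Bias.* We have $\mathbb E\|\bar Z\|^2=4d(d+1)/n\le9r^2$. Hence $\|D\|\le3r$, $w\le2$, and $w$ is $1/(3r)$-Lipschitz. Also, $D$ is $2$-Lipschitz. It follows that $H$ is $5$-Lipschitz, bounded by $6r$, and supported in the ball of radius $6r$.

Let $\chi(\xi)=(1-4\|\xi\|^2/N^2)_+$. By Plancherel's identity and polar integration,
$$\int\|z\|^2k(z)dz=\frac{\int\|\nabla\chi\|^2}{\int\chi^2}=\frac{2d(d+4)}{N^2}\le\frac{16d^2}{N^2}.$$
Thus $\|H*k-H\|\le20d/N=r/m$ everywhere.

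Given $y$ and $\xi$, the product of the $R_i$ has mean $e^{\jmath\xi^T\bar\theta}$. Fourier inversion gives
$$\mathbb E[x^\infty\mid y]=g(y)+(H*k)(\bar\theta-y).$$
Since $H(\bar\theta-y)=w(\bar Z)D(\bar\theta)$ and $\mathbb Ew(\bar Z)=1$,
$$\mathbb E[g(y)+H(\bar\theta-y)]=\mathbb Eg(\bar\theta+\bar Z)+D(\bar\theta)=g(\bar\theta).\tag{A.1}$$
Therefore $\mathrm{Bias}\le r/m$.

*(c) Error.* Plancherel's identity gives
$$(2\pi)^{-d}\int(\|\xi\|^2+r^{-2})\|\hat H(\xi)\|^2d\xi\le(25d+36)V_d(6r)^d.$$
Apply Cauchy–Schwarz on $\{\|\xi\|\le N\}$, using $|\hat k|\le1$ and $Nr=20dm$. This yields
$$W^2\le C^dV_d^2\,r^2\int_0^{20dm}\frac{t^{d-1}}{1+t^2}dt\le C^dr^2\Phi_d(m)^2.$$
Given $y$ and $\xi$, the $R_i$ are independent, and $\mathbb E|R_i|^2=1+6\sigma^2\le\Gamma(m)^C$. Finally, $\mathbb E\|g(y)-x^*\|^2\le9r^2$. The triangle inequality in $L^2$ completes the proof. ∎

## Appendix B. The Proof of Lemma 1

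### B.1 Supporting Lemmas

**Lemma 3.** Replace the law in (2) by $\mathrm{RL}_d(1/\gamma)$, with $0<\gamma\le1$. For any $\epsilon$-differentially private algorithm, $x^\infty$ is almost surely a function of $\mathcal H$. Given $\mathcal H$, the $\theta_i$ are independent. Almost surely, they have conditional densities $\rho_i$ such that
$$\rho_i(\theta+h)\le\exp\big(\epsilon+\epsilon\lfloor\|h\|/\epsilon\rfloor+\gamma\|h\|\big)\rho_i(\theta)\le e^{\epsilon+2\|h\|}\rho_i(\theta)\tag{B.1}$$
whenever $\theta$ and $\theta+h$ lie outside a Lebesgue null set.

*Proof.* The pairs $(\theta_i,\omega_i)$ are initially independent. Given the earlier messages, each message depends on only one pair, so conditioning on it preserves independence. By induction and martingale convergence, the pairs are independent given $\mathcal H$. The outputs of agents 1 and 2 are then conditionally independent and equal, hence conditionally constant.

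Let $P_\theta$ be the law of $\mathcal H$ given $\theta_i=\theta$. Averaging the privacy inequality over the other agents and iterating it gives
$$P_{\theta+h}\le e^{\epsilon\lceil\|h\|/\epsilon\rceil}P_\theta.$$
These laws therefore have a jointly measurable density $l_i(\theta,\mathcal H)$ with respect to the marginal law of $\mathcal H$. By Fubini's theorem, for almost every $\mathcal H$ the same inequality holds for $l_i$ at almost every pair of points. Averaging over small balls extends it to all pairs of Lebesgue points, with $1+\lfloor\cdot\rfloor$ in place of $\lceil\cdot\rceil$. Multiplying by the prior density gives (B.1). ∎

**Lemma 4** (Beckner, 1975). For $k\ge2$, $p=k/(k-1)$ and $\rho\in L^p(\mathbb R^d)$,
$$(2\pi)^{-d}\int|\hat\rho|^k\le(p^{k-1}/k)^{d/2}\|\rho\|_{L^p}^k.$$

For a probability density, the right side is at most $(e/k)^{d/2}\|\rho\|_\infty$. Using this to control sums of independent vectors follows Bobkov and Chistyakov (2014).

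### B.2 Proof of Lemma 1

Apply Lemma 3 with $\gamma=1$. We bound each $\rho_i$ in two ways.

*(a) Height.* The centered cube of side $\sqrt d$ lies in $\{\|h\|\le d/2\}$. Integrating $\rho_i(\theta+h)\ge e^{-\epsilon-2\|h\|}\rho_i(\theta)$ over this cube gives
$$\|\rho_i\|_\infty\le e^{d+1}d^{-d/2}.\tag{B.2}$$

*(b) Fourier transform.* Put $F(\theta)=e^{-\jmath\xi^T\theta}-\hat\rho_i(\xi)$. For any $h$,
$$|F(\theta)|^2+|F(\theta+h)|^2\ge\tfrac12|F(\theta+h)-F(\theta)|^2=2\sin^2(\xi^Th/2).$$
Together with (B.1), this gives
$$1-|\hat\rho_i(\xi)|^2=\tfrac12\int\big(\rho_i(\theta)|F(\theta)|^2+\rho_i(\theta+h)|F(\theta+h)|^2\big)d\theta\ge e^{-\epsilon-2\|h\|}\sin^2(\xi^Th/2).$$
Choose $h$ parallel to $\xi$, with length $\min\{1,\pi/\|\xi\|\}$. Then
$$|\hat\rho_i(\xi)|^2\le\begin{cases}1-e^{-3}\|\xi\|^2/\pi^2,&\|\xi\|\le\pi,\\ \min\{1-e^{-3},\ \epsilon+2\pi/\|\xi\|\},&\|\xi\|>\pi.\end{cases}$$
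In both cases, for an absolute constant $c$,
$$|\hat\rho_i(\xi)|\le\big(1+\min\{\|\xi\|^2,\epsilon^{-2}\}\big)^{-c}.\tag{B.3}$$
This argument uses only (B.1), so (B.3) holds for every $\gamma\le1$.

*(c) The average.* By independence, $\hat\rho(\xi)=\prod_i\hat\rho_i(\xi/n)$. Let $k=\lfloor n/2\rfloor+1$. Hölder's inequality, Lemma 4 and (B.2) give
$$\int\prod_{i\le k}|\hat\rho_i(\xi/n)|\,d\xi\le(2\pi n)^d(e/k)^{d/2}e^{d+1}d^{-d/2}\le(Cs)^d.$$
There are $n-k\ge(n-2)/2$ other factors. By (B.3), each is at most $\Gamma(N/\sqrt n)^{-c}$ when $\|\xi\|\ge N$. This proves (3). ∎

## Appendix C. The Proof of Lemma 2

### C.1 Supporting Lemma

**Lemma 5** (Conway–Thompson; see Milnor and Husemoller, 1973, Chapter II, Theorem 9.5). There is an absolute $c_0\in(0,1]$ such that every $\mathbb R^d$ contains a self-dual lattice $\Lambda_0$ whose shortest nonzero vector has length $\lambda\ge\sqrt{c_0d}$.

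### C.2 Proof of Lemma 2

Put
$$a=\frac{1+1/L}{2},\qquad\eta=\frac{1-1/L}{2},\qquad\ell=\frac{84b}{\eta},\qquad c_1=\frac{c_0\eta}{168}.$$
Then $N=c_0d/(2\ell)$.

The lattice $\Lambda=(4\ell/\lambda)\Lambda_0$ has minimum distance $4\ell$. Denote the volume of its fundamental cell by $V$. A $\Lambda$-periodic function has frequencies in $\Lambda'=(\pi\lambda/(2\ell))\Lambda_0$, whose minimum distance is $\pi\lambda^2/(2\ell)\ge2N$.

*(a) A function with bounded spectrum and large mean modulus.* Let $M=\lfloor c_1m\rfloor$, so that $M\ge c_1m/2$ when $m\ge1/c_1$. The centered cube of side $Ms$ lies in $\{\|\xi\|\le N/2\}$. Divide it into $M^d$ translates $\xi_j+Q$ of the centered cube $Q$ of side $s$. For signs $\varepsilon_j$, set
$$u_0(y)=\int_Qe^{\jmath\xi^Ty}d\xi,\qquad u_1(y)=u_0(y)\sum_j\varepsilon_je^{\jmath\xi_j^Ty}.$$
Since $\|\xi\|^2\le n/4$ on $Q$,
$$\mathbb E|u_0(\bar\theta)|\ge\mathbb Eu_0(\bar\theta)=\int_Q(1+\|\xi\|^2/n^2)^{-n(d+1)/2}d\xi\ge e^{-d/4}s^d.$$

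For independent uniform signs and fixed $y$, the sum in $u_1$ has second absolute moment $M^d$ and fourth absolute moment at most $3M^{2d}$. By Hölder's inequality, its mean modulus is at least $\sqrt{M^d/3}$. Hence some choice of signs gives $\mathbb E|u_1(\bar\theta)|\ge e^{-d/4}s^d\sqrt{M^d/3}$. Taking the real or the imaginary part, we obtain a real function $u$ with
$$u(y)=\int_{\|\xi\|\le N/2}U_0(\xi)e^{\jmath\xi^Ty}d\xi,\qquad|U_0|\le1,\qquad\mathbb E|u(\bar\theta)|\ge(cs)^dm^{d/2}.\tag{C.1}$$

*(b) Sampling on two cosets.* Let $p$ be the density of $\bar\theta$, and let $h=(2\ell,0,\dots,0)^T$. For any $z$, the points of $\mathcal P=(\Lambda+z)\cup(\Lambda+z+h)$ are at least $2\ell$ apart. Define $\nu(x)=Vu(x)p(x)$ on the first coset and $\nu(x)=-Vu(x)p(x)$ on the second.

The average of $S=\sum_{x\in\mathcal P}|\nu(x)|$ over $z$ in a fundamental cell is $2\mathbb E|u(\bar\theta)|$. Fix $z$ with $S\ge2\mathbb E|u(\bar\theta)|$.

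The function $u$ is bounded, $\log p$ is Lipschitz, and $p$ has a finite first moment. Hence $\sum_x(1+\|x\|)|\nu(x)|<\infty$. Replacing $u$ by $-u$ if necessary, assume that $\sum_x\nu(x)[x]_1\ge0$.

*(c) The cost.* Let $\chi(t)=(1-t)_+^3$ and $\beta(y)=[y]_1\chi(\|y\|^2)$. Direct differentiation gives
$$\partial_1\beta(0)=1,\qquad|\partial_1\beta|\le1,\qquad\|\nabla^2\beta\|\le6\max_{[0,1]}|\chi'|+4\max_{[0,1]}|\chi''|=42.$$
Define
$$G(y)=\frac a2\|y\|^2+2b\ell\sum_{x\in\mathcal P}\operatorname{sgn}(\nu(x))\,\beta\Big(\frac{y-x}{\ell}\Big).$$
The summands are nonzero on disjoint balls, and $84b/\ell=\eta$. Hence $L^{-1}I\preceq\nabla^2G\preceq I$. The convex conjugate $f$ of $G$ satisfies Assumption 1, and $g=\nabla G$.

The bound $|[g(y)]_1|\le|[y]_1|+2b$ is immediate. For $x\in\mathcal P$, we have $[g(x)]_1=a[x]_1+2b\operatorname{sgn}\nu(x)$. Therefore
$$\sum_{x\in\mathcal P}\nu(x)[g(x)]_1\ge2bS.\tag{C.2}$$

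*(d) The test function.* Let $\psi_t$ be a smooth probability density supported in the ball of radius $t<\ell$. Put
$$P_t(y)=V\sum_{x\in\Lambda+z}\big(\psi_t(y-x)-\psi_t(y-x-h)\big),\qquad\Psi_t=uP_t.$$
The function $P_t$ is smooth and $\Lambda$-periodic. Its Fourier coefficients are absolutely summable and have modulus at most $2$, and the constant coefficient is zero.

The balls of radius $N/2$ around the nonzero points of $\Lambda'$ are disjoint and lie in $\{\|\xi\|\ge N\}$. By (C.1), $\Psi_t$ thus has the required Fourier representation.

By dominated convergence, the left side of (4) for $\Psi_t$ tends, as $t\to0$, to $\sum_x\nu(x)[g(x)]_1-bS$. This limit is at least $bS$ by (C.2). For small $t$, the left side is therefore at least $bS/2\ge b\,\mathbb E|u(\bar\theta)|$. Now (C.1) proves (4). ∎

## Appendix D. The Proof of Theorem 4

We keep the normalization (1), so $r=n^{-1/2}$, and use $a,\eta$ from Appendix C. When the argument of $v$ varies, $\delta$ stays fixed.

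### D.1 Supporting Lemmas

**Lemma 6.** Let $\epsilon'>0$ and $0<v'<v(\epsilon')$. There is $t_0>0$ such that every law $\rho$ satisfying (5) with parameter $\epsilon'$ obeys $|\hat\rho(t)|\le e^{-v't^2/2}$ for $|t|\le t_0$.

*Proof.* Otherwise there are such laws $\rho_j$ and numbers $t_j\downarrow0$ with $|\hat\rho_j(t_j)|\ge1-v't_j^2/2$. Translate $\rho_j$ so that $\hat\rho_j(t_j)>0$. Reduce it modulo $2\pi/t_j$ to a law $\tilde\rho_j$ on $[-\pi/t_j,\pi/t_j)$. Then
$$\int\frac{2(1-\cos t_jy)}{t_j^2}\,d\tilde\rho_j(y)\le v'.$$
The integrand is at least $4y^2/\pi^2$ on this interval and converges locally uniformly to $y^2$. Hence a subsequence converges weakly to a probability law with second moment at most $v'$.

Let $F\ge0$ be continuous with compact support, and let $|h|\le\delta$. Applying (5) to the periodization of $F$ gives $\int F(y+h)d\tilde\rho_j\le e^{\epsilon'}\int Fd\tilde\rho_j$ for large $j$. The limit law therefore satisfies (5) with parameter $\epsilon'$, contradicting $v'<v(\epsilon')$. ∎

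**Lemma 7** (the extremal kernel of the Bohr–Favard inequality; see Vaaler, 1985). For every $N>0$, there is a real $k_N\in L^1(\mathbb R)$ with $\|k_N\|_{L^1}=\pi/(2N)$ and $\hat k_N(\xi)=1/(\jmath\xi)$ for $|\xi|\ge N$.

### D.2 Proof of Theorem 4

Fix $\gamma\in(0,1/4)$. The constants $C_\gamma$ below do not depend on $n$ or $K$.

*(a) Lower bound.* Draw $\theta_i\sim\mathrm{RL}_1(1/\gamma)$, and put
$$v'=(1-\gamma)\,v((1+\gamma)\epsilon),\qquad\tau^2=\frac{2(1+\gamma)\log K}{v'},\qquad N=\tau\sqrt n.$$
By (B.1), each conditional density $\rho_i$ satisfies (5) with parameter $(1+\gamma)\epsilon$. The endpoint $|h|=\delta$ follows from continuity of translation in $L^1$.

Use Lemma 6 for $|t|\le t_0$ and (B.3) for $|t|>t_0$. For fixed $K$ and all large $n$, they give $|\hat\rho_i(t)|\le e^{-v'\tau^2/(2n)}$ whenever $|t|\ge N/n$. This holds uniformly over algorithms and over the common cost $f$. Thus
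$$\sup_{|\xi|\ge N}|\hat\rho(\xi)|\le e^{-v'\tau^2/2}=K^{-1-\gamma}.\tag{D.1}$$

Let $T$ be the $2\pi$-periodic function equal to $\pi/2-|y|$ on $[-\pi,\pi]$. Choose a smooth function $P$, depending only on $\gamma$, such that

- $P(y+\pi)=-P(y)$;
- $|P|$ has mean $1$ over a period;
- $PT\ge(1-\gamma)(\pi/2)|P|$.

Narrow bumps at the extrema of $T$ have these properties.

By averaging, choose $z$ so that $\Psi(y)=P(Ny+z)$ satisfies $\mathbb E|\Psi(\bar\theta)|\ge1$. Adding $\pi$ to $z$ if necessary, we also have $\mathbb E[\bar\theta\Psi(\bar\theta)]\ge0$. The map
$$g(y)=ay+\frac\eta N\,T(Ny+z)$$
has slopes in $[1/L,1]$, so it equals $(f')^{-1}$ for a cost $f$ satisfying Assumption 1.

Suppose that $\mathrm{Err}\le Kr$ and $\mathrm{Bias}\le(1-2\gamma)\pi\eta/(2N)$. Conditioning on the costs gives
$$\mathbb E[x^\infty\Psi(\bar\theta)]\ge\frac{\gamma\pi\eta}{2N}=\frac{\gamma\pi\eta\,r}{2\tau}.$$
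On the other hand, $P$ has mean zero and an absolutely convergent Fourier series. Conditioning on $\mathcal H$ and using (D.1) gives
$$\mathbb E[x^\infty\Psi(\bar\theta)]\le C_\gamma K^{-1-\gamma}\,\mathbb E|x^\infty|\le C_\gamma K^{-1-\gamma}\big(K+\sqrt2/\gamma+1/\tau\big)r.$$
These inequalities are incompatible for large $K$. For such $K$,
$$\liminf_{n\to\infty}\sqrt n\,B(K)\ge(1-2\gamma)\frac{\pi\eta}{2}\sqrt{\frac{v'}{2(1+\gamma)\log K}}.\tag{D.2}$$

*(b) Upper bound.* Now put
$$v''=v((1-\gamma)\epsilon),\qquad\tau^2=\frac{2(1-\gamma)\log K}{v''},\qquad N=\tau\sqrt n,$$
and take $K$ large enough that $\tau\ge1$.

For any costs, the map $g$ of Section 3.1 satisfies $|g'-a|\le\eta$ almost everywhere. By Lemma 7, the function $g_N=g-k_N*(g'-a)$ is within $\pi\eta/(2N)$ of $g$. Its distributional Fourier transform is supported in $[-N,N]$. Run Algorithm 1 with the following changes:

- Replace $g$ by $g_N$, and draw $Z_i\sim\mathrm{RL}_1(1/\gamma)$.
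- Use $w=w_0/\mathbb Ew_0(\bar Z)$, where $w_0(z)=\sin(\gamma z/r)/(\gamma z/r)$, and set $A=\hat H/(2\pi)$.
- Announce $R_i=e^{\jmath\xi(\theta_i+Z_i')/n}/\varphi(\xi/n)$. Here the $Z_i'$ are independent staircase noises with parameter $(1-\gamma)\epsilon$ and characteristic function $\varphi$.

The two releases cost $\gamma\epsilon$ and $(1-\gamma)\epsilon$, so the algorithm is $\epsilon$-differentially private.

Since $\mathbb E\bar Z^2=2r^2/\gamma^2$ and $(\sin t)/t\ge1-t^2/6$, we have $\mathbb Ew_0(\bar Z)\ge2/3$. Also $|D|\le C_\gamma r$. Thus $H$ is continuous, with $\|H\|_{L^2}\le C_\gamma r^{3/2}$ and spectrum in $\{|\xi|\le(\tau+1)\sqrt n\}$. Cauchy–Schwarz gives $W\le C_\gamma r\sqrt{\tau+1}$.

Fourier inversion now recovers $H$ exactly. The computation in (A.1) gives $\mathbb Ex^\infty=g_N(\bar\theta)$, so $\mathrm{Bias}\le\pi\eta/(2N)$.

Finally, $\varphi(t)\ge1-v''t^2/2$. For large $n$, the denominators of the $R_i$ are therefore positive, and
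$$\Big|\prod_iR_i\Big|\le\Big(1-\frac{v''(\tau+1)^2}{2n}\Big)^{-n}\le2e^{v''(\tau+1)^2/2}.$$
Hence
$$\mathrm{Err}/r\le C_\gamma\sqrt{\tau+1}\,e^{v''(\tau+1)^2/2}=K^{1-\gamma+o(1)},$$
which is at most $K$ for large $K$. For such $K$,
$$\limsup_{n\to\infty}\sqrt n\,B(K)\le\frac{\pi\eta}{2}\sqrt{\frac{v''}{2(1-\gamma)\log K}}.\tag{D.3}$$

Multiply (D.2) and (D.3) by $\sqrt{\log K}$, and let $K\to\infty$ and then $\gamma\to0$. Since $v$ is continuous, both bounds tend to $(\pi\eta/2)\sqrt{v(\epsilon)/2}$. Undoing the normalization (1) proves the theorem. ∎
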